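# Iterative α-(de)Blending Can Be Chaotic: How Many Steps Does the Deterministic Limit Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heitz, Belcour and Chambon obtained deterministic diffusion as the limit of a random algorithm that repeatedly deblends and reblends a sample. We ask how many steps this limit takes when the initial density is Gaussian. In dimension $d$, the worst-case answer is $\exp(d^{\Theta(1)})$. We prove that $\exp(O(\sqrt d))$ steps suffice for every target with light tails, and we construct a smooth positive target that needs $\exp(d^c)$ steps. The reason is that the limit, which is the DDIM or probability-flow map, can be chaotic on typical seeds. An exponentially small change of the seed or of the target can move the generated sample by a constant per coordinate, and no map with a polynomial Lipschitz constant approximates the limit.

## 1 Introduction

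*A random algorithm has a deterministic limit.* Iterative α-(de)Blending (IADB) [Heitz et al. 2023] repeatedly draws a noise sample and a data sample that could have produced the current point, then moves a little along the segment between them. As the steps shrink, the paths converge to the solutions of an ODE. This ODE also underlies rectified flow and flow matching [Liu et al. 2023; Lipman et al. 2023]. With Gaussian noise, its end-to-end map is that of DDIM [J. Song et al. 2021], and it is the heat-flow map of Kim and Milman [2012].

*The limit is used as a stable map.* Consistency distillation trains a network to reproduce it [Y. Song et al. 2023]. Separately trained models are observed to turn the same seed into nearly the same image [Kadkhodaie et al. 2024]. Both points concern which sample each seed produces.

*Existing theory does not explain this.* Polynomially many Euler steps give the right output *distribution* [Li et al. 2024]. Results about the *map* use log-concavity or other regularity assumptions [Mena et al. 2025; Chewi et al. 2025], or have exponential constants [Mikulincer and Shenfeld 2023]. An exponential Lipschitz constant is not in itself an obstruction. Two distant modes on a line already produce one, but only rare seeds are affected. To our knowledge, no superpolynomial instability was known for typical seeds.

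*Do polynomially many steps reach the limit?* We show that they do not.

- **Slow convergence.** For one smooth target, the algorithm remains macroscopically far from its limit for $\exp(d^c)$ steps, although all posteriors are exact.
- **A general guarantee.** For all light-tailed targets, $\exp(O(\sqrt d))$ steps suffice. No regularity is needed.
- **Chaos.** The limit map can be unstable in both the seed and the target, and can resist distillation.

## 2 Blending and deBlending with Gaussian Noise

*Initial densities.* We take $p_0=\mathcal N(0,I_d)$ and call $x_0\sim p_0$ the seed. A target $p_1$ is *admissible* if $\mathbb E\exp(|x_1|/\sqrt d)\le10$. This includes every distribution on $[-1,1]^d$. A distance of order $\sqrt d$ is a constant root-mean-square difference per coordinate.

*Definition of the stochastic algorithm.* Let $x_\alpha=(1-\alpha)x_0+\alpha x_1$, with independent endpoints. Algorithm 1 of Heitz et al. performs $T$ steps. Step $t$ draws $(x_0,x_1)$ from its posterior given the current point $x_{t/T}$, and blends this pair with parameter $(t+1)/T$. We write $\Psi_T(x_0)$ for the random output. Each pair drawn has law $p_0\times p_1$, so the output has law $p_1$ for every $T$.

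*Definition of the limit map.* Consider the ODE
$$\dot x=v_\alpha(x):=\mathbb E[x_1-x_0\mid x_\alpha=x].\tag{1}$$
The field is locally Lipschitz for $\alpha<1$, is integrable against the laws of $x_\alpha$, and satisfies the continuity equation with them. Its flow therefore exists for almost every seed and has these laws [Ambrosio et al. 2008, Prop. 8.1.8]. The expected speed is $O(\sqrt d)$, so the endpoint $\Phi(x_0)$ exists almost surely.

*Signal-to-noise coordinates.* For a random vector $X$ and an independent standard Gaussian $G$, let $m(w,s)$ and $A(w,s)$ be the mean and covariance of $X$ given $sX+G=w$. Then $\nabla_wm=sA$.

Suppose that $x_1=X/\zeta+\varrho G'$, where $\varrho\in\{0,1\}$ and $G'$ is an independent standard Gaussian. Then $x_\alpha=\alpha X/\zeta+\sigma G$ with $\sigma^2=\varrho\alpha^2+(1-\alpha)^2$, and $\mathbb E[x_1-x_0\mid X,G]=X/\zeta+\dot\sigma G$. In the variables $w=x/\sigma$ and $s=\alpha/(\zeta\sigma)$, Equation (1) becomes
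$$w'=m(w,s),\qquad w_0=x_0,\tag{2}$$
and $w_s$ has the law of $sX+G$.

## 3 How Fast Does IADB Converge?

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1:** *number of steps.*

(a) For every admissible target, every $\epsilon\in(0,1)$ and every $T\ge\exp(C\sqrt d/\epsilon^4)$,
$$\mathbb E|\Psi_T(x_0)-\Phi(x_0)|\le\epsilon\sqrt d.$$

(b) For every large $d$, there is an admissible target with a smooth positive density such that, for every $T\le\exp(d^c)$,
$$\mathbb E|\Psi_T(x_0)-\Phi(x_0)|\ge10^{-4}\sqrt d.$$

Part (b) comes from a property of $\Phi$ alone. Let $e_1$ be the first basis vector. Call a random map $\Psi$ *$\tau$-stable* if, for all $x$ and all $|\delta|\le\tau$, the outputs $\Psi(x)$ and $\Psi(x+\delta e_1)$ can be coupled to lie within distance $1$ with probability at least $9/10$.

**Theorem 2:** *the limit map can be chaotic.* For every large $d$, there is an admissible target $x_1=X/\zeta+G'$ such that $|\partial_1\Phi(x_0)|\ge\exp(d^c)$ with probability $1-o(1)$. Moreover, every $\exp(-2d^c)$-stable map $\Psi$ satisfies
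$$\mathbb E|\Psi(x_0)-\Phi(x_0)|\ge10^{-4}\sqrt d.$$

**Proofs.** Appendix A proves Theorem 1(a). Section 4 defines the target of Theorem 2, and Appendices B–D prove that theorem.

To deduce Theorem 1(b), note that the first step of the algorithm produces $(1-1/T)x_0+x_1/T$ with a fresh $x_1$. Given $X$, this is Gaussian with covariance $T^{-2}I$. Moving the seed by $\delta$ changes its law by at most $T|\delta|$ in total variation, and later steps cannot increase this distance. Hence $\Psi_T$ is $\exp(-2d^c)$-stable. ∎

## 4 A Chaotic Target

*Parameters.* Let $k$ be large, let $S=k^a$ for a large constant $a$, and put $\beta=S^{-1/2}$ and $K=S^{33}$. Let $B$ and $D$ be large fixed powers of $S$, and let $n$ be at least a still larger power. Write $\phi$ for the standard normal density and $\bar\phi$ for its upper tail. Define $N$, $M$ and $U$ by
$$N=\lceil e^{k^4S^2/2}\rceil,\qquad M=BN,\qquad M\bar\phi(U)=1.$$
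Then $U=k^2S+o(1)$.

Fix $N$ unit *codewords* in $\mathbb R^D$ whose pairwise inner products are at most $\kappa=CU/\sqrt D$ in absolute value. Random unit vectors have this property with positive probability. Finally, set
$$s_j=1+\frac jk,\qquad \mu_j=\frac{U}{s_j-1/(2k)},\qquad \psi(t)=2+\cos\beta t,\qquad \zeta=\frac{S^2}{\sqrt n}.$$

*Definition of the target.* The vector $X$ consists of a *chain* of dimension $d_0=1+kBD$ and a *display* of dimension $n$.

> **Sampling the target**
>
> 1. Draw the first coordinate $\Sigma_0\sim\mathcal N(0,S^2)$.
> 2. For $j=1,\dots,k$, put $Y_j=\psi(\Sigma_{j-1})$ and draw *stage* $j$. It has $B$ blocks in $\mathbb R^D$, independent given $Y_j$. Each block is occupied with odds $kY_j/B$ and is otherwise zero. An occupied block is a uniformly chosen codeword times a radius $R\sim\mathcal N(\mu_j,S^2)$. Let $\Sigma_j$ be the sum of the radii of this stage.
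> 3. Draw the display from $\mathcal N\big(0,\zeta^2(2+\cos K\Sigma_k)I_n\big)$.
> 4. Return $x_1=X/\zeta+G'$.

The required dimension is polynomial in $k$. For any large $d$, we can thus take $k=\lceil d^c\rceil$ and $n=d-d_0\sim d$.

The norm of the chain is at most $|\Sigma_0|+\sum|R|$, so $\mathbb E\exp(|X^{\rm chain}|/S^2)=1+o(1)$. The rest of $x_1$ is conditionally Gaussian with variances at most $4$. Hence $x_1$ is admissible, and also $\mathbb E\exp(|X|/S^2)\le10$.

*Why perturbations grow.* Here is the intuition behind the proof. Stage $j$ is invisible in $sX+G$ until $sR$ reaches $U$, which is about the largest of its $M$ noise correlations. The stages therefore appear one after another, in the windows $[s_{j-1},s_j]$.

During its window, the flow pulls out the codewords best aligned with the seed. The value $Y_j$ sets the rate at which it does so. If $Y_j$ increases slightly, the same codewords are captured earlier and receive larger radii. A change $\delta$ in $\Sigma_{j-1}$ thus changes $Y_j$ by about $\beta\delta$, and each radius by about $\beta S\delta=\sqrt S\,\delta$. This happens $k$ times between $s=1$ and $s=2$. The display then turns $\Sigma_k$ into a variance shared by almost all coordinates.

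## 5 Consequences for Deterministic Diffusion

**Corollary.** Let $\tau=\exp(-d^c)$, and take the target of Theorem 2.

1. *Distillation.* Every $\tau^{-1}$-Lipschitz map $F$ has $\mathbb E|F(x_0)-\Phi(x_0)|\ge10^{-4}\sqrt d$.
2. *Seeds.* For an independent $\xi\sim\mathcal N(0,1)$, we have $\mathbb E|\Phi(x_0+\tau\xi e_1)-\Phi(x_0)|\ge10^{-4}\sqrt d$.
3. *Targets.* There are two smooth targets in $\mathbb R^{d+1}$, differing by a rotation of angle $\tau$, whose limit maps are at $L^1(p_0)$ distance at least $10^{-5}\sqrt d$.

**Proof.** The maps in items 1 and 2 are $\tau^2$-stable. For item 3, append an independent standard Gaussian coordinate to the target. The limit map becomes $\tilde\Phi(x,\xi)=(\Phi(x),\xi)$. Let $\mathcal R$ rotate the first and last coordinates by $\tau$. The rotated target has limit map $\mathcal R\tilde\Phi\mathcal R^{-1}$. The first $d$ coordinates of $\tilde\Phi\mathcal R^{-1}(x,\xi)$ form a $\tau^2$-stable random map of $x$, and the outer rotation moves the output by only $O(\tau\sqrt d)$ in expectation. ∎

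## 6 Discussion

*Optimal transport.* The Brenier map $F$ to the same target has a positive semidefinite Jacobian with mean trace at most $\mathbb E\langle x_0,F(x_0)\rangle=O(d)$. Its derivative at a typical seed is therefore polynomial, unlike that of $\Phi$.

*Related constructions.* The sudden appearance of a large codebook under decreasing noise is the random-energy transition of Derrida [1981], studied for diffusion by Biroli et al. [2024]. Xun and Price [2026] use it for query lower bounds, and Kou and Wang [2026] use codebooks in blocks for parallel lower bounds. We borrow this hiding mechanism. The new ingredient is the continuous radius, which carries a perturbation from one stage to the next and amplifies it.

*Limitations.* Our exponent $c$ is very small, and the best exponent in $(0,1/2]$ remains open. The lower bound is a worst-case statement and does not contradict the stability observed on images. We do not prove an exponential lower bound for the Euler variant, Algorithm 2 of Heitz et al.

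## 7 Conclusion

With Gaussian noise, stochastic IADB has the right output law after one step, yet it can need $\exp(d^{\Omega(1)})$ steps to approach its limit map. Any general explanation of reproducibility, or of distillation that reproduces this map, must use more about the data than smoothness and light tails.

## A Convergence for Every Admissible Target

### A.1 Preliminaries

*Total expansion.* We use the standard identity $\frac{d}{ds}\mathbb E\operatorname{tr}A=-2s\,\mathbb E\operatorname{tr}A^2$ [Payaró and Palomar 2009; Eldan 2013]. By Cauchy–Schwarz, for any $L>0$,
$$\mathbb E\int_0^L s\|A\|\,ds\le\frac L2\,(\mathbb E|X|^2)^{1/2}.\tag{3}$$

*Nearby points.* Suppose that $\mathbb Ee^{|X|/r}\le10$. Moving $w$ by $\Delta$ tilts the posterior by $e^{\langle\vartheta,X\rangle}$, where $\vartheta=s\Delta$. The derivative of the covariance along a tilt is a third central moment. By Jensen's and Chebyshev's association inequalities, its norm is at most $8\,\mathbb E[|X|^3e^{2|\vartheta||X|}\mid w]$. So for $|\vartheta|\le1/(4r)$,
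$$\|A(w+\Delta,s)-A(w,s)\|\le|\vartheta|\,H(w,s),\qquad \mathbb EH\le Cr^3,\tag{4}$$
where $H=Cr^3\,\mathbb E[e^{|X|/r}\mid w]$.

### A.2 Proof of Theorem 1(a)

Take $X=x_1$, $s=\alpha/(1-\alpha)$ and $r=\sqrt d$, and fix $h\in(0,1/2)$. Let $\tilde x_\alpha$ be the piecewise linear path of the algorithm. Define its defect by
$$J_\alpha=\tilde x_\alpha-x_0-\int_0^\alpha v_t(\tilde x_t)\,dt.$$

One part of $J$ comes from replacing each posterior mean by a sample. It is an interpolated martingale, with expected maximum $O(\sqrt{d/T})$.

The other part comes from the variation of $v$ within a step. Along a segment $w=sx_1+x_0$, the derivative of $m$ in $s$ is the posterior covariance of a candidate $x$ with $\langle x_0,x\rangle-s|x-x_1|^2$. The candidate has marginal law $p_1$, so Hölder's inequality bounds the expected norm by $C(1+s)d^{3/2}$. Since $v_\alpha(x)=(m-x)/(1-\alpha)$, we get
$$\mathbb E\sup_{\alpha\le1-h}|J_\alpha|\le Cd^{3/2}h^{-4}T^{-1/2}.$$

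As long as $\tilde x$ stays within $h^5d^{-2}$ of the exact trajectory, (4) and Grönwall's inequality bound their distance by $e^{L}\sup|J|$. Here
$$L=\log(1/h)+\int_0^{1/h}s\,(\|A\|+h^3d^{-2}H)\,ds$$
is evaluated on the exact trajectory. By (3) and (4), $\mathbb EL\le C\sqrt d/h$.

Apply Markov's inequality to $L$ and to $\sup|J|$. If $T\ge\exp(C\sqrt d/h^2)$, then with probability at least $1-2h$ the distance stays below $h^5d^{-2}$ until $\alpha=1-h$. Afterwards each path moves by $O(h\sqrt d)$ in expectation. The failure event contributes $O(\sqrt{hd})$. Taking $h=c\epsilon^2$ finishes the proof. ∎

## B Posteriors of the Chaotic Target

### B.1 Preliminaries

We write $O^*(t)$ for a quantity bounded by $k^Ct$, with $C$ independent of $a$. We fix $a$ so large that every $O^*(\beta)$ below is at most $k^{-10}$.

Let $s_*=S^2KB\sqrt{d_0}$. A quantity is *negligible* if it is smaller than any prescribed power of $1/S$ once $B$, $D$ and then $n$ are large enough powers of $S$. Only finitely many such requirements occur. We also take $1/\zeta\ge s_*$.

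An *atom* is a pair of a block $b$ and a codeword $c$. Its *coordinate* is $u=\langle w_b,c\rangle$. At time $s$, stage $j$ is *hidden* if $s<s_{j-1}$, *current* if $s_{j-1}\le s<s_j$, and *finished* if $s\ge s_j$. The first coordinate and the current and finished stages are *visible*.

Except with probability $e^{-ck^2}$, each stage has at most $k^2$ occupied blocks and every radius is within $U/(16k)$ of its mean. Then
$$0\le sR\le U-\frac U{8k}\ \text{ in hidden stages},\qquad sR\ge U+\frac{sU}{16k}\ \text{ in finished stages}.\tag{5}$$

Call a block *clear* in either of two cases:

- All its coordinates are at most $U+\frac12$. We decode it as empty.
- One coordinate is at least $U+2$ and exceeds all others by $1$. We decode it as occupied by that codeword.

By (5) and a union bound on the noise, all finished blocks are clear and correctly decoded, except with probability $e^{-ck^2}$.

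Let $\mathcal C_j$ be the set of decoded atoms of stage $j$. Let $\mathcal C_0$ consist of the first coordinate, and put $\mu_0=0$. We call these objects *registers*. A register $i$ has value $z_i=u_i/s$ and prior mean $\mu_{(i)}$. Put $\hat\Sigma_j=\sum_{i\in\mathcal C_j}z_i$.

The *reduced posterior* $\langle\cdot\rangle$ is the law of the visible part of $X$, given the visible part of $w$ and given that the decoding is correct. Let $m^\circ$ and $A^\circ$ be its mean and covariance, padded with zeros.

Every state with $s<1$ is called *regular*. For $s\ge1$, a state is regular if:

- all finished blocks are clear, and the decoding has probability at least $1/2$ given the visible part of $w$;
- every finished stage has at most $k^2$ registers, and every register has $|z_i-\mu_{(i)}|\le kS$;
- the reduced posterior mean of the number of occupied current blocks is at most $k^2$.

At irregular states we redefine $m^\circ$ and $A^\circ$ to be zero.

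### B.2 Hidden stages have no effect

**Lemma 3.** At each time $s\le s_*$, the state is regular except with probability $e^{-ck^2}$. Moreover, the following integral has negligible expectation:
$$\int_0^{s_*}\big(|m-m^\circ|+\|A-A^\circ\|+\mathbf 1_{\rm irregular}\big)\,ds.\tag{6}$$

**Proof.** The first two regularity conditions follow from the bounds above and Markov's inequality. The third follows from Jensen's inequality, since the number of occupied blocks of a stage has exponential moment at most $e^{6k}$.

Consider an occupied hidden block with $t=sR$ as in (5). Its likelihood ratio against pure noise is the average of $e^{tu-t^2/2}$ over the $N$ codewords. Keep only the terms with $u\le t+k$. Under pure noise, the truncated average has mean $1-\bar\phi(k)$ and second moment at most
$$e^{\kappa t^2}+N^{-1}e^{t^2/2+tk}\le e^{\kappa t^2}+e^{-U/2}.$$
The block is therefore negligibly far from pure noise in total variation. So is the display, for which the distance is $O(\sqrt n\,s^2\zeta^2)$.

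These bounds hold conditionally on all visible variables, occupancies and radii. Consider the posterior of the visible part of $X$ together with all occupancies. It follows that discarding the invisible part of $w$ changes this posterior by a negligible expected total variation. So does conditioning on the decoding at regular states. All fixed moments of $|X|$ are bounded by powers of $S$, so Cauchy–Schwarz gives the claim for the visible entries of $m$ and $A$. It also bounds the contribution of irregular states.

For the hidden part $X^h$, let $\tilde X$ be a second posterior sample. Then
$$\mathbb E\big\|\mathbb E[X^hX^{h\top}\mid w]\big\|_F^2=\mathbb E\,(X^h\cdot\tilde X^h)^2.$$
The product vanishes unless the two samples share an occupied hidden block. Given the visible part of $w$, each hidden block is occupied with probability at most $3k/B$. So sharing has probability $O^*(1/B)$ plus a negligible term, and the right side is negligible.

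The posterior second-moment matrix of the display has norm at most $3\zeta^2+9s^2\zeta^4|w^{\rm display}|^2$, which has negligible mean. These second-moment bounds control the remaining entries of $m$ and $A$.

For $s\ge2$ there are no hidden stages. The errors there are exponentially small or controlled by $n$, which is chosen after $s_*$. We may therefore integrate up to $s_*$. ∎

### B.3 Good seeds

For stage $j$, let $g_s$ be the density of $\mathcal N(s\mu_j,1+s^2S^2)$ and let $\bar g_s$ be its upper tail. Given $Y_j=Y$, a current atom has posterior odds $Y\ell_s(u)$ against its block being empty, where
$$\ell_s(u)=\frac{k\,g_s(u)}{M\phi(u)}.$$

Put $W=\sup_{1\le s\le2}\ell_s$, evaluated at the atom's coordinate in the seed. In each block, call the atom with the largest $W$ *major* if this value is at least $1/B$. All other atoms are *minor*. Let $q_b$ be the sum of $W$ over the minor atoms of block $b$.

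Let $\varepsilon=k^{-3}$. A seed is *good* if its trajectory satisfies the following.

- **(G1)** The integral (6) is negligible, and $\int_0^2H\,ds\le S^7$, with $r=S^2$ in (4).
- **(G2)** The states at $s_0,\dots,s_k$ and $s_*$ are regular. At time $s_j$ we have $|\sin\beta\hat\Sigma_j|\ge\varepsilon$. For $j\ge1$, at that time, $\mathcal C_j$ is nonempty, its atoms have $\bar g_{s_j}(u)\in[\varepsilon,1-\varepsilon]$, and all atoms in empty blocks of stage $j$ have $M\bar\phi(u)\ge\varepsilon$.
- **(G3)** In the seed, all atoms have $|u|\le U+k/U$, and $\sum_bq_b^2$ is negligible.

*A seed is good with probability $1-o(1)$.* Condition (G1) follows from Lemma 3 and (4).

For (G2), use the law $s_jX+G$. The value $\bar g_{s_j}(u)$ is uniform for a true atom, and empty blocks are pure noise. With the true atoms in place of the decoded ones, $\hat\Sigma_j$ is Gaussian with variance at least $S^2$ given a nonzero count. Each stage thus fails with probability $O(k\varepsilon)$.

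The first part of (G3) is a union bound. The sum of $W$ over a stage has mean $k\int\sup_sg_s=O(k^3)$. On $[-2U,2U]^2$, the joint density of two distinct coordinates is at most twice the product of their densities. In a block, the square of the sum of all but the largest $W$ is at most the sum of $WW'$ over ordered pairs of distinct atoms. Summed over blocks, this has mean $O^*(1/B)$ on the event $\max|u|\le2U$. Largest values below $1/B$ contribute at most $B^{-1}\sum W$ to the sum of squares. Markov's inequality gives (G3).

*Two consequences.* First, the decoding of a finished stage is the same at all regular times. A change would require travelling a distance of at least $1/2$ through irregular states, contrary to (G1).

Second, a major atom starts with $u\ge U-1$. Indeed, (G3) gives $M\phi(u)\ge e^{-2k}$, while $g_s(u)\le e^{-ck^4}$ for $u\le0$. Hence $u>0$, and $M\phi(u)\le kB$ gives the claim.

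## C Amplification by One Stage

### C.1 Objective of the proof

Fix a good seed. For a vector $\Delta$ at time $s$, write $s\delta_i$ for its component along register $i$. Put $P_j=\sum_{i\in\mathcal C_j}\delta_i$, and let $\|\delta\|_1$ be the sum of $|\delta_i|$ over all registers.

**Proposition 4.** There is a number $\Lambda$, depending only on the seed, with $|\Lambda|\ge10^k$ and the following property. Let $\tilde A(s)$ be positive semidefinite with $\int_0^2\|\tilde A-A\|\,ds\le S^{-20}$. Suppose that
$$\Delta'=s\tilde A\Delta,\qquad \Delta(0)=te_1.$$
Then at time $2$, uniformly in the seed and in $\tilde A$,
$$P_k=\Lambda t\,(1+o(1)),\qquad \|\delta\|_1\le2|P_k|,\qquad |\Delta|\le S^4|P_k|.$$

For the proof, fix a window $[s_{j-1},s_j]$. Let $\hat\Sigma$ be the value of $\hat\Sigma_{j-1}$ at its start, and let $y=\psi(\hat\Sigma)$.

### C.2 The reduced posterior

At a regular state, the radii $r=(r_i)$ of the registers have density proportional to $\exp(-s^2|r-z|^2/2+V(r))$, where
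$$V=-\sum_i\frac{(r_i-\mu_{(i)})^2}{2S^2}+\sum_{1\le l<j}|\mathcal C_l|\log Y_l+\sum_b\log(1+Y_j\ell_b)-B\sum_{1\le l\le j}\log\Big(1+\frac{kY_l}B\Big).$$
Here $Y_l=\psi(\sum_{i\in\mathcal C_{l-1}}r_i)$, and $\ell_b$ is the sum of $\ell_s(u)$ over the current block $b$.

By regularity, the last three terms have gradient $O^*(\beta)$, and $\nabla^2V=O^*(\beta^2)$. The density is therefore $s^2/2$-strongly log-concave. Integration by parts and the Poincaré inequality give
$$s^2\operatorname{Cov}(F,r_i)=\langle\partial_iF\rangle+\operatorname{Cov}(F,\partial_iV),\qquad \operatorname{Var}F\le2s^{-2}\langle|\nabla F|^2\rangle.\tag{7}$$
Likewise, $\langle r_i\rangle-z_i=\langle\partial_iV\rangle/s^2=O^*(\beta)$. Up to the error in (G1), $z_i'=(\langle r_i\rangle-z_i)/s$. Writing $Y=Y_j$, we conclude that
$$\Big\langle\Big|\sum_{i\in\mathcal C_{j-1}}r_i-\hat\Sigma\Big|\Big\rangle=O^*(1),\qquad \langle|Y-y|\rangle=O^*(\beta).\tag{8}$$

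Given $r$, the current blocks are independent. Given that an atom is present, its mean radius is
$$\bar R(u)=\frac{\mu_j+sS^2u}{1+s^2S^2},\qquad\text{and}\qquad \partial_u\log\ell_s=s\bar R.$$

*Minor atoms can be dropped.* Suppose that no minor coordinate of stage $j$ has yet moved by $1/U$ from the seed. The minor odds in block $b$ are then $O(q_b)$. Dropping them changes the block's conditional mean by $O(Uq_b)$ and its conditional covariance by $O(U^2q_b)$. By (G3), the effects on $m^\circ$ and $A^\circ$ are negligible.

Up to a negligible displacement, a block therefore moves only along its major codeword, forward and at speed at most $2U$. Its minor coordinates move by at most $\kappa U$ plus a negligible term. By continuity, the supposition holds throughout the window. Major coordinates stay in $[U-2,2U]$, where $U/3\le\bar R\le2U$.

Call a block *captured* if it is decoded as occupied at $s_j$. Its decoded atom must be its major atom.

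### C.3 The trajectory of a major atom

For a major atom with coordinate $u$, define
$$\omega(Y)=\frac{Y\ell_s(u)}{1+Y\ell_s(u)},\quad \omega=\omega(y),\quad v=\bar R\omega,\quad \rho=M\phi(u)+ky\,g_s(u),\quad \gamma=M\bar\phi(u).$$
Direct computation gives
$$\partial_s\rho+\partial_u(\rho v)=0,\qquad \rho v=ky\,g_s\bar R=O^*(1),\qquad \rho(1-\omega)=M\phi.$$
Also $\partial_Y\omega(Y)=\omega(Y)(1-\omega(Y))/Y$, which is comparable to $\omega(1-\omega)$ on $[1,3]$. By (8),
$$u'=v\,\big(1+O^*(\beta)(1-\omega)\big)+\mathrm{err},\tag{9}$$
where $\int|\mathrm{err}|$ is negligible, uniformly over blocks. This term also absorbs the irregular times.

*The density $\rho$ is comparable to $f=U\gamma+1/S$.* Since $M\phi$ is comparable to $U\gamma$, we have $\rho=O^*(f)$. Equation (9) gives $f'\ge-O^*(U)-CUf|\mathrm{err}|$ and $(\log\gamma)'\le CU|\mathrm{err}|$. Thus, for $s'\le s$,
$$f(s')\le2f(s)+O^*(U),\qquad \gamma(s)\le2\gamma(s').\tag{10}$$

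For a block that is not captured, (G2) and (10) give $\gamma\ge\varepsilon/2$ throughout. Hence $f=O^*(\rho)$ and $U/\rho=O^*(1)$.

For a captured block, $\gamma(s_j)\le e^{-U}$, so (10) gives $\rho=O^*(U)$ throughout. The quantity $\gamma+ky\,\bar g_s(u)$ has derivative $-\rho(u'-v)$, so it is constant up to $O^*(\beta)$. Whenever $\gamma<\varepsilon/4$, this and (G2) force $\bar g_s(u)\in[\varepsilon/2,1-\varepsilon/2]$, and hence $g_s(u)\ge c\varepsilon/S$. So again $f=O^*(\rho)$.

At the start of the window, $\bar g_s(u)\le e^{-ck^2}$. Captured blocks therefore also satisfy
$$\Gamma:=\gamma(s_{j-1})-\gamma(s_j)\ge\frac\varepsilon2,\qquad \int\rho v(1-\omega)\,ds=\Gamma+O^*(\beta),\qquad \rho(s_j)=O^*(1/S).\tag{11}$$

*Integrals along the trajectory.* From $-f'=U\rho(1-\omega)u'$ and (9),
$$U^2\omega(1-\omega)\le O^*(1)\,\big(-f'/f+CU|\mathrm{err}|\big).$$
Integrate this directly, and again after dividing by $f$. Using (10) and $f\ge1/S$, we obtain
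$$\int U^2\omega(1-\omega)\,ds=O^*(1),\qquad \int\frac{U\omega(1-\omega)}\rho\,ds=O^*(1).\tag{12}$$

Let $\lambda=\langle\partial_u(\bar R\,\omega(Y))\rangle$ at regular times, and $\lambda=\partial_uv$ otherwise. By (8), $\lambda=\partial_uv+O^*(\beta)U^2\omega(1-\omega)$. The continuity equation gives
$$(\log\rho)'=-\partial_uv+(u'-v)\,\partial_u\log\rho,\qquad \partial_u\log\rho=O(U).$$
With (9), (10) and (12), this yields
$$\exp\int_{s'}^s\lambda=\frac{\rho(s')}{\rho(s)}\big(1+O^*(\beta)\big)=O^*(S^2).\tag{13}$$

### C.4 Proof of Proposition 4

On $[0,1)$ we have $A^\circ=S^2(1+s^2S^2)^{-1}e_1e_1^\top$. Duhamel's formula gives
$$\Delta(1)=t\sqrt{1+S^2}\,\big(e_1+O(S^{-18})\big).$$
We prove by induction that $\|\delta\|_1\le2|P_j|$ and $|\Delta|\le S^4|P_j|$ at time $s_j$. This holds for $j=0$. For the inductive step, use linearity to normalize $P_{j-1}(s_{j-1})=1$.

*Errors.* Since $\tilde A$ is positive semidefinite, $|\Delta|$ is nondecreasing. Put $\mathcal N=|\Delta(s_j)|$ and $\mathcal E=S^{-19}\mathcal N$. Replace $\tilde A$ by $A^\circ$, with minor atoms dropped. This creates an error in the equation whose Euclidean norm has integral $O(\mathcal E)$. The hidden rows of $A^\circ$ vanish, so the stage-$j$ part of $\Delta(s_{j-1})$ also has norm $O(\mathcal E)$.

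*The linear equations.* Let $\chi_b$ be the component of $\Delta$ along the major atom of block $b$. Put
$$\Xi=\sum_is\delta_ir_i+\sum_b\bar R_b\,\omega_b(Y)\chi_b,\qquad Q=\sum_bU\omega_b(1-\omega_b)|\chi_b|.$$
Up to the error above, the law of total covariance gives
$$(s\delta_i)'=s\operatorname{Cov}(r_i,\Xi),\qquad \chi_b'=\lambda_b\chi_b+v_b(1-\omega_b)\eta_b,\qquad \eta_b:=\frac{s\operatorname{Cov}(\omega_b(Y),\Xi)}{\omega_b(1-\omega_b)},$$
and all other components of $\Delta$ are constant.

The second sum in $\Xi$ has gradient $O^*(\beta Q)$ in $r$. Applying (7) and (8), we find
$$\delta_i'=O^*(\beta Q+\beta^2\|\delta\|_1),\qquad \eta_b=\bar\eta\,P_{j-1}(s)+O^*(\beta^2\|\delta\|_1+\beta^2Q),\tag{14}$$
where $\bar\eta=\psi'(\hat\Sigma)/y$. By (G2), $\beta\varepsilon/3\le|\bar\eta|\le\beta$. At irregular times we set $Q=\eta_b=0$ and absorb the difference into the error.

Solving for $\chi_b$ with (13) gives
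$$\chi_b(s)=\frac1{\rho_b(s)}\int_{s_{j-1}}^s\big(1+O^*(\beta)\big)\,\rho_bv_b(1-\omega_b)\,\eta_b\,ds'+\xi_b(s),\qquad |\xi|=O^*(S^2\mathcal E).\tag{15}$$

*The feedback is small.* Let $\mathcal I=\int\max_b|\eta_b|$, $\mathcal Q=\int Q$ and $\mathcal D=\sup\|\delta\|_1$, taken over the window and, for $\mathcal D$, over the registers of earlier stages. The first term of (15) is $O^*(\mathcal I/\rho_b)$.

To bound $\mathcal Q$, use (12) for the at most $k^2$ captured blocks. For the others, use $U/\rho_b=O^*(1)$ and the regularity bound $\sum_b\omega_b\le3k^2$. That bound and (13) also give $|\chi|=O^*(S^3\mathcal I+S^2\mathcal E)$. Together with (14), we have
$$\begin{aligned}
\mathcal Q&\le O^*(\mathcal I+S^3\mathcal E),&\qquad \mathcal D&\le2+O^*(\beta\mathcal Q+\beta^2\mathcal D+\mathcal E),\\
\mathcal I&\le O^*(\beta\mathcal D+\beta^2\mathcal Q),&\qquad \mathcal N&\le S^4+2\mathcal D+O^*(S^3\mathcal I+S^2\mathcal E).
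\end{aligned}$$
Substitution gives $\mathcal N\le2S^4$, $\mathcal D\le3$ and $\mathcal I,\mathcal Q=O^*(\beta)$. By (14), it follows that $P_{j-1}(s)=1+O^*(\beta^2)$ and $\int|\eta_b-\bar\eta|=O^*(\beta^2)$.

*The signal grows.* For a captured block, (11) and (15) now give
$$\rho_b(s_j)\chi_b(s_j)=\bar\eta\,\Gamma_b+O^*(\beta^2)=\bar\eta\,\Gamma_b\,\big(1+O^*(\beta)\big).$$
These components all have the same sign. Hence
$$P_j(s_j)=\Lambda_j\big(1+O^*(\beta)\big),\qquad \Lambda_j=\frac{\bar\eta}{s_j}\sum_{b\ \rm captured}\frac{\Gamma_b}{\rho_b(s_j)}.$$
The number $\Lambda_j$ depends only on the seed. By (11), $|\Lambda_j|\ge\beta S/k^C\ge10$. The bounds $\mathcal D\le3$ and $\mathcal N\le2S^4$ then close the induction. Take $\Lambda=\sqrt{1+S^2}\prod_j\Lambda_j$. ∎

## D Proof of Theorem 2

*The derivative.* Apply Proposition 4 with $\tilde A=A$ and $t=1$. We have $|P_k|\le k|\Delta(2)|$, the norm $|\Delta|$ is nondecreasing, and $\Phi(x_0)=w_{1/\zeta}$. Thus $|\partial_1\Phi|\ge e^k$ at good seeds.

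*Reading the display.* Define
$$F(z)=\sum_{b\ \text{in stage }k}\max_c\langle z_b,c\rangle_+.$$
This function is $\sqrt B$-Lipschitz, and $F(X)=\Sigma_k$ when all radii are positive. Write $z_s=w_s/s$. We use three estimates.

- At time $s_*$, regularity gives $|F(z_{s_*})-\hat\Sigma_k|\le B(U+1)/s_*$.
- Since $z'=-\mathbb E[G\mid w]/s^2$, the chain part of $z$ moves afterwards by at most $\sqrt{d_0}/s_*$ in expectation.
- At the final time, $z$ has the law of $X+\zeta G$. The display part of $w$ is then conditionally Gaussian with variance $3+\cos K\Sigma_k$.

By the choice of $s_*$, with probability $1-o(1)$,
$$\frac1n|\Phi(x_0)^{\rm display}|^2=3+\cos\big(K\hat\Sigma_k(s_*)\big)+o(1).\tag{16}$$
We add (16) to the definition of a good seed.

*Comparing two good seeds.* Let $x$ be good, and put $L(x)=2\pi/(K|\Lambda|)\le10^{-k}$. Suppose that $x+te_1$ is also good, with $0\le t\le L(x)$. The difference of the trajectories satisfies $\Delta'=s\tilde A\Delta$, where $\tilde A$ is the average of $A$ on the segment between them.

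If $|\Delta|$ reaches $S^{-28}$ before time $2$, replace $\tilde A$ by $A$ from then on. By (4) and (G1), Proposition 4 applies to this modified equation. It gives $|\Delta(2)|\le13S^4/K<S^{-28}$. Since $|\Delta|$ is nondecreasing, no replacement took place. The two trajectories therefore have the same decoding at time $2$, and
$$KP_k=K\Lambda t+o(1),\qquad \|\delta\|_1=O(1/K).$$

On $[2,s_*]$, both register vectors solve $z'=(\langle r\rangle-z)/s$, up to negligible errors. The potential $V$ is the same for both, since there is no current stage. By (7), this field has Lipschitz constant $O^*(\beta^2)/s^3$. So $KP_k=K\Lambda t+o(1)$ still holds at $s_*$. By (16), there is a phase $\theta(x)$ such that
$$\frac1n|\Phi(x+te_1)^{\rm display}|^2=3+\cos\Big(\theta(x)\pm\frac{2\pi t}{L(x)}\Big)+o(1).\tag{17}$$

*No stable map is close to $\Phi$.* Suppose that $\Psi$ is $\exp(-2d^c)$-stable and has mean error below $10^{-4}\sqrt d$. Let $\mathcal G$ be the set of good seeds $x$ with
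$$\Pr\big(|\Psi(x)-\Phi(x)|>\sqrt d/20\big)\le1/3.$$
The complement of $\mathcal G$ has probability at most $0.006+o(1)$. By Fubini's theorem, there is a line parallel to $e_1$ on which this complement has Lebesgue measure below $0.03$ within $[-1,1]$.

By the one-sided Hardy–Littlewood maximal inequality, this line contains a point $x\in\mathcal G$ with the following property. For every $L\le1$, at least three quarters of the segment from $x$ to $x+Le_1$ lies in $\mathcal G$.

Take $L=L(x)$. The cosine in (17) is at least $1/2$ on one third of this segment and at most $-1/2$ on another third. Both parts meet $\mathcal G$, say at $x'$ and $x''$. Therefore
$$|\Phi(x')-\Phi(x'')|\ge\big(\sqrt{3.5}-\sqrt{2.5}-o(1)\big)\sqrt n>\sqrt d/4.$$

However, $|x'-x''|\le10^{-k}\le\exp(-2d^c)$. Couple $\Psi(x')$ and $\Psi(x'')$ by stability. With probability at least $1-\frac23-\frac1{10}>0$, they are within $1$ of each other and each is within $\sqrt d/20$ of the corresponding value of $\Phi$. This gives $|\Phi(x')-\Phi(x'')|\le\sqrt d/10+1$, a contradiction. ∎
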